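# Cross-Validated Ridge on Ill-Conditioned Dictionaries: The Exact Frontier and Minimax Rate for Debiased Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider debiased machine learning (DML) when the regression $\gamma_0$ and the Riesz representer $\alpha_0$ are learned on a common dictionary that approximates them with exponents $\kappa_\gamma$ and $\kappa_\alpha$. Cheng (2026) proved that cross-validated ridge attains the nuisance rates $n^{-\kappa/(3\kappa+1)}$ under source, boundedness and refit-stability conditions. We construct cross-validated sequential ridge estimators that need none of these conditions and no restriction on the Gram matrix. They attain the rates $n^{-\kappa/(2\kappa+1)}$ up to logarithms. They also give valid $\sqrt n$-inference whenever $\max\{\kappa_\alpha,\kappa_\gamma\}>1/2$, without knowledge of either exponent or of which is larger. A matching lower bound shows that the resulting DML estimator is minimax optimal, up to logarithms, on both sides of this frontier. If the leverage of the first $p$ dictionary elements is at most of order $p^\omega$, the minimax exponent is

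$$\min\Big\{\frac12,\ \frac{\kappa_\alpha+\kappa_\gamma}{\min\{\omega,\ 1+2\kappa_\alpha,\ 1+2\kappa_\gamma\}}\Big\}.$$

KEYWORDS: Debiased machine learning, Riesz regression, ill-conditioning, leverage, cross-validation, minimax rate.

## 1 Introduction

DML estimates a linear functional of a regression $\gamma_0$ by adding to the plug-in estimate a correction built from a second nuisance, the Riesz representer $\alpha_0$ (Chernozhukov et al., 2018, 2022). The usual justification requires the product of the two $L^2$ errors to be $o_p(n^{-1/2})$.

Cheng (2026) studies this requirement for ridge regressions on a shared, growing and ill-conditioned dictionary. Suppose that the first $p$ elements approximate nuisance $f\in\{\alpha,\gamma\}$ with error of order $p^{-\kappa_f}$, ignoring a logarithm. Theorem 5.1 of that paper gives the rate $n^{-\kappa_f/(3\kappa_f+1)}$ after separate cross-validation. Inference is therefore valid if

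$$\frac{\kappa_\alpha}{3\kappa_\alpha+1}+\frac{\kappa_\gamma}{3\kappa_\gamma+1}>\frac12 . \tag{1}$$

The theorem assumes source conditions, a bounded dictionary, sub-exponential errors and stability under refitting. Cheng points out that (1) need not be sharp. This leaves two questions: (i) where is the true frontier for an ill-conditioned dictionary, and (ii) can a data-driven procedure reach it?

Our first contribution is a pair of first steps for which the ordinary cross-fitted estimator is asymptotically normal whenever

$$\max\{\kappa_\alpha,\kappa_\gamma\}>\frac12 . \tag{2}$$

Condition (1) forces one exponent above $1$ and both above $1/3$. Even with optimal nuisance rates, the product-rate argument needs $\kappa_\alpha\kappa_\gamma>1/4$. Condition (2) is strictly weaker than both, and we obtain it without the four assumptions listed above. We keep the orthogonal score, cross-fitting and separate tuning, but change the ridge fits and their candidate sets. The new fits make each nuisance error nearly orthogonal to the dictionary at every scale. The inner product of the two errors can then be much smaller than the product of their norms.

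Our second contribution is a matching lower bound. For any two approximation profiles that decay at least polynomially, our estimator attains the minimax rate up to logarithms. If both exponents are below $1/2$, no estimator is uniformly $\sqrt n$-consistent. We also determine how a bound on leverage changes the answer. As leverage growth rises from $p$ to $p^2$, the frontier moves from the classical line $\kappa_\alpha+\kappa_\gamma=1/2$ of Robins et al. (2009) to the boundary of (2), and it stays there afterwards.

Several earlier results go beyond the product rate. Newey and Robins (2018) and Liu et al. (2017) approach or reach the classical line with well-conditioned bases. McGrath and Mukherjee (2022) compute the bias of wavelet estimators under a known design density. At prediction-optimal resolutions, their single-split bias has the order of our remainder. Bradic et al. (2025) obtain the threshold (2) for a partially linear coefficient under approximate sparsity. For general functionals they require $\kappa_\gamma>1/2$ or $\kappa_\alpha\kappa_\gamma>1/4$. Their lower bound uses an identity Gram matrix and comes from not knowing which elements matter. Here the ordering is known, and the obstruction is leverage.

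Hirshberg and Wager (2021), van der Laan et al. (2024), Gu et al. (2026) and Gu (2026) use balancing or calibration to exploit one well-behaved nuisance. The closest of these is Gu (2026), whose method covers general function classes. It is tuned with knowledge of the error levels and of which nuisance is easier, and it treats general linear functionals when the regression is the easier one. To our knowledge, the minimax rate for an unrestricted ordered dictionary, its adaptive attainment and its dependence on leverage are new.

Section 2 gives the model and Section 3 the first steps. Section 4 establishes the limits of inference. Section 5 describes the tuning and states the main theorem, and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the $L^1$ and $L^\infty$ norms. These, and the expectation $\mathbb E_X$, hold fitted functions fixed. The Euclidean norm is $|\cdot|$, and $A^+$ is the Moore–Penrose inverse. Linear maps act on vectors of functions coordinatewise, and all maps are taken to be jointly measurable. Throughout,

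$$L=\lceil\log_2 n\rceil,\quad \mathcal P=\{2,4,\dots,2^L\},\quad \underline\kappa=\min\{\kappa_\alpha,\kappa_\gamma\},\quad \bar\kappa=\max\{\kappa_\alpha,\kappa_\gamma\}.$$

## 2 Setup

The observation $W$ contains an outcome $Y$ and regressors $X$. The target is $\theta_0=\mathbb E[m(W,\gamma_0)]$, where $\gamma_0(x)=\mathbb E[Y\mid X=x]$.

### 2.1 The Functional and the Cross-Fitted Estimator

**Assumption 2.1 (Moments).** *The map $h\mapsto m(w,h)$ is linear. For some constant $C_0$: (i) $\mathbb E[m(W,h)^2]\le C_0^2\|h\|^2$ for all $h\in L^2(P_X)$; (ii) $\mathbb E[Y^2\mid X]\le C_0^2$; and (iii) the Riesz representer $\alpha_0$ of $h\mapsto\mathbb E[m(W,h)]$ satisfies $\|\alpha_0\|_\infty\le C_0$.*

Put $\ell_\alpha(W,h)=m(W,h)$ and $\ell_\gamma(W,h)=Yh(X)$. The two nuisances then have the same description: for $f\in\{\alpha,\gamma\}$,

$$\mathbb E[\ell_f(W,h)]=\langle f_0,h\rangle,\qquad \mathbb E[\ell_f(W,h)^2]\le C_0^2\|h\|^2,\qquad \|f_0\|_\infty\le C_0 . \tag{3}$$

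**Example 2.1 (Average treatment effect).** Take $X=(D,Z)$ with $D$ binary, and $m(W,h)=h(1,Z)-h(0,Z)$. With propensity score $\pi$, the representer is $\alpha_0=D/\pi(Z)-(1-D)/(1-\pi(Z))$. If $|Y|\le1$ and $\pi\in[1/3,2/3]$, Assumption 2.1 holds with $C_0=3$.

**Assumption 2.2 (Sampling).** *The observations $W_1,\dots,W_n$ are i.i.d. They are split, independently of the data, into a fixed number $K\ge2$ of folds $I_k$ whose sizes differ by at most one.*

Given first steps fitted outside $I_k$, the estimator is

$$\hat\theta_n=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\big\{m(W_i,\hat\gamma_{-k})+\hat\alpha_{-k}(X_i)(Y_i-\hat\gamma_{-k}(X_i))\big\}. \tag{4}$$

Let $\hat\sigma^2$ be the sample variance of the $n$ summands.

### 2.2 Linearization without the Product Rate

Define $\psi(W)=m(W,\gamma_0)-\theta_0+\alpha_0(X)(Y-\gamma_0(X))$, $\sigma^2=\mathbb E[\psi^2]$ and $u_{f,k}=\hat f_{-k}-f_0$. The following is the standard DML expansion, stopped before the Cauchy–Schwarz step.

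**Lemma 2.1 (Linearization).** *Under Assumptions 2.1 and 2.2, if $\|u_{f,k}\|=o_p(1)$ for all $f$ and $k$, then*

$$\hat\theta_n-\theta_0=\frac1n\sum_{i=1}^n\psi(W_i)-\frac1n\sum_k\sum_{i\in I_k}u_{\alpha,k}(X_i)u_{\gamma,k}(X_i)+o_p(n^{-1/2}).$$

*If also $\|u_{\alpha,k}u_{\gamma,k}\|=o_p(1)$ for all $k$, each product in the double sum may be replaced by $\langle u_{\alpha,k},u_{\gamma,k}\rangle$, and $\hat\sigma\to_p\sigma$.*

## 3 Sequential Ridge First Steps

### 3.1 Dictionary and Approximation Profiles

Let $b_1,b_2,\ldots\in L^2(P_X)$ be known functions. Write $\Gamma_p$ for the span of the first $p$ and $\Pi_p$ for the $L^2(P_X)$ projection onto $\Gamma_p$.

**Assumption 3.1 (Approximation).** *For each $f\in\{\alpha,\gamma\}$ there are a positive nonincreasing profile $\delta_f$ and an exponent $\kappa_f>0$ such that $\|f_0-\Pi_pf_0\|\le\delta_f(p)\le C_0p^{-\kappa_f}$ for all $p\ge2$.*

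The dictionary may be unbounded, and its Gram matrix may be singular. The hypotheses of Cheng's Lemma 5.3 imply our three assumptions; see Assumptions 2.4, 3.4 and 4.2 and Lemmas B.3 and B.6 of that paper.

### 3.2 Trimmed Features at All Scales

Estimation proceeds in rounds. A round starts from two pilot functions $\check\alpha,\check\gamma$ with values in $[-L,L]$ and uses two fresh batches of size $N$.

Let $X_1',\dots,X_N'$ be the regressors in the first batch. For $p\in\mathcal P$, put

$$v_p=(\check\alpha,\check\gamma,b_1,\dots,b_p)^\intercal,\qquad G_p=\sum_{i=1}^Nv_p(X_i')v_p(X_i')^\intercal .$$

Set $H_p(x)=v_p(x)^\intercal G_p^+v_p(x)$ if $v_p(x)$ is in the range of $G_p$, and $H_p(x)=\infty$ otherwise. Define

$$A_p=\{x:H_p(x)\le1\},\qquad \phi_p=\sqrt N\,(G_p^+)^{1/2}v_p\,\mathbf 1_{A_p},\qquad \Phi=\big(\phi_p/\sqrt p\big)_{p\in\mathcal P}. \tag{5}$$

Both nuisances use the stacked vector $\Phi$. Write $\|g\|_N^2=N^{-1}\sum_ig(X_i')^2$.

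**Lemma 3.1 (Properties of the features).** *Fix the pilots and $p\in\mathcal P$.*

*(i) The expectation of $\mathbb E_X|\phi_p|^2+NP_X(A_p^c)$ over the batch is at most $4p$.*

*(ii) If $g$ is a linear combination of the entries of $v_p$, then $g\mathbf 1_{A_p}=\Phi^\intercal\beta$ for some $\beta$ with $|\beta|=\sqrt p\,\|g\|_N$.*

This lemma takes the place of Gram matrix concentration. Part (i) is the leave-one-out leverage argument of Forster and Warmuth (2002). Yang et al. (2023) build on that work to obtain optimal series regression rates under weak conditions on the basis.

### 3.3 The Ridge Recursion

Let $W_1,\dots,W_N$ denote the second batch. A ridge regression on $\Phi$ with offset $\check f$ would solve

$$\lambda\beta=\frac1N\sum_{t=1}^N\big\{\ell_f(W_t,\Phi)-(\check f+\Phi^\intercal\beta)(X_t)\,\Phi(X_t)\big\}.$$

We instead evaluate the $t$-th residual at a clipped fit computed from the preceding observations. Starting from $\beta_1=0$, for $t=1,\dots,N$ let

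$$\begin{aligned}g_t&=\check f+\Phi^\intercal\beta_t, & f_t&=\max\{-L,\min\{g_t,L\}\},\\ z_t&=\ell_f(W_t,\Phi)-f_t(X_t)\Phi(X_t), & \beta_{t+1}&=\beta_t+z_t/(N\lambda).\end{aligned} \tag{6}$$

The *sequential ridge* estimator is $\hat f_\lambda=N^{-1}\sum_{t=1}^Nf_t$. The weights in (5) penalize scale $p$ in proportion to $p$, so $\lambda$ also controls the effective dictionary size.

The update is an online form of the GLM-tron (Kakade et al., 2011), followed by online-to-batch averaging (Cesa-Bianchi et al., 2004). The use of online residuals to enforce balance against a kernel class appears in Vovk (2007). The goal of combining an optimal $L^2$ rate with accurate linear functionals is the plug-in property of Bickel and Ritov (2003).

## 4 Feasibility of Root-n Inference

### 4.1 The Critical Remainder

At scale $p$, the relevant error for nuisance $f$ is the smaller of the noise level $\sqrt{p/n}$ and the remaining signal $\delta_f(p)$. Define

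$$\rho_n=\max_{2\le p\le n}\ \min\{\sqrt{p/n},\delta_\alpha(p)\}\cdot\min\{\sqrt{p/n},\delta_\gamma(p)\}. \tag{7}$$

The product rate maximizes the two factors separately, whereas (7) evaluates them at the same scale.

Take $\delta_f(p)\asymp p^{-\kappa_f}$. The product in (7) is of order $p/n$ up to $p=n^{1/(2\bar\kappa+1)}$. It is then of order $p^{1/2-\bar\kappa}n^{-1/2}$ up to $p=n^{1/(2\underline\kappa+1)}$, and it decreases afterwards. Hence

$$\rho_n\asymp\begin{cases}n^{-2\bar\kappa/(2\bar\kappa+1)},&\bar\kappa\ge1/2,\\ n^{-(\kappa_\alpha+\kappa_\gamma)/(2\underline\kappa+1)},&\bar\kappa\le1/2.\end{cases} \tag{8}$$

This is polynomially smaller than $n^{-1/2}$ if $\bar\kappa>1/2$, and polynomially larger if $\bar\kappa<1/2$.

### 4.2 A Lower Bound for All Estimators

Consider Example 2.1 with $Z\in\{0,1,2,\dots\}$, $Y\in\{-1,1\}$ and the dictionary of cell indicators

$$b_1=1,\quad b_2=D,\quad b_{2z+1}=D\mathbf 1\{Z=z\},\quad b_{2z+2}=(1-D)\mathbf 1\{Z=z\}\quad(z\ge1).$$

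Let $\mathcal M(\delta_\alpha,\delta_\gamma)$ be the set of laws with $\pi\in[1/3,2/3]$ that satisfy Assumption 3.1 with the given profiles.

For any dictionary, define the leverage

$$\xi_p^2=\sup\{\|g\|_\infty^2:g\in\Gamma_p,\ \|g\|\le1\}.$$

Under a regular design density, $\xi_p^2$ is of order at most $p$ for splines and $p^2$ for polynomials (Newey, 1997). For $\omega\ge1$, let $\mathcal M_\omega$ be the set of laws in $\mathcal M(p^{-\kappa_\alpha},p^{-\kappa_\gamma})$ with $\xi_p^2\le3p^\omega$ for all $p$.

**Theorem 4.1 (Minimax lower bounds).** *There is $c>0$ such that, for all large $n$ and every estimator $\tilde\theta$,*

$$\sup_{P\in\mathcal M}P\big(|\tilde\theta-\theta_0(P)|\ge c\max\{n^{-1/2},\epsilon_n\}\big)\ge\frac14$$

*in each of the following cases:*

*(i) $\mathcal M=\mathcal M(\delta_\alpha,\delta_\gamma)$ and $\epsilon_n=\rho_n/L^2$;*

*(ii) $\mathcal M=\mathcal M_\omega$ and $\epsilon_n=L^{-2(1+\kappa_\alpha+\kappa_\gamma)}\,n^{-(\kappa_\alpha+\kappa_\gamma)/\min\{\omega,\,2\underline\kappa+1\}}$.*

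The proof uses moment matching on rare cells, as Wu and Yang (2016) do for entropy and Zeng et al. (2024) do for treatment effects. We give the two nuisances separate amplitudes and place the cells at a chosen depth in the dictionary. The theorem concerns the worst case allowed by our assumptions. Particular dictionaries can be easier.

### 4.3 The Gain from Bounded Leverage

The next result supplies the upper bound for part (ii) when $\omega<2\underline\kappa+1$.

**Proposition 4.1 (Estimation under a leverage bound).** *Suppose Assumptions 2.1, 2.2 and 3.1 hold, and $\xi_p^2\le C_0p^\omega$ for all $p$ and a known $\omega\ge1$. Let $p_n=\lfloor(n/L^4)^{1/\omega}\rfloor$. With the first steps (A.1), the estimator (4) satisfies*

$$\hat\theta_n-\theta_0=\frac1n\sum_{i=1}^n\psi(W_i)+o_p(n^{-1/2})+O_p\big(\delta_\alpha(p_n)\delta_\gamma(p_n)\big),$$

*uniformly over such laws.*

The construction combines the separate training samples of Newey and Robins (2018) with an iterative version of the Neumann series in Liu et al. (2017).

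## 5 Tuning with Cross-Validation

We now return to an arbitrary dictionary.

### 5.1 Candidate Sets

Let $\Lambda=\{2^{-i}:0\le i\le2L\}$ and $\tau=L^3/\sqrt N$. Call $\lambda\in\Lambda$ *admissible* for $f$ if the recursion (6) satisfies

$$\lambda\max_{t\le N+1}|\beta_t|\le\tau .$$

Since $\lambda\beta_t=N^{-1}\sum_{i<t}z_i$, admissibility says that the accumulated moment imbalance stays near its noise level. With $\bar\lambda_f$ the largest admissible penalty, the candidate set is

$$\hat\Lambda_f=\{\lambda\text{ admissible for }f:\ \lambda\ge\bar\lambda_f/L\}. \tag{9}$$

The anchor $\bar\lambda_f$ follows the discrepancy principle of Morozov (1966), which Tan and Syrgkanis (2026) use for adaptive doubly robust estimation.

### 5.2 The Procedure

**Algorithm 1 (First steps for fold $k$).** Let $J=\lceil\log_2L\rceil$. From the observations outside $I_k$, form $2J$ disjoint batches of size $N=\lfloor(n-|I_k|)/(2J)\rfloor$. Set $\check\alpha=\check\gamma=0$. For $j=1,\dots,J$:

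1. Build $\Phi$ by (5) from batch $2j-1$ and the current pilots.
2. For each $f$, run (6) on batch $2j$ for every $\lambda\in\Lambda$, and form $\hat\Lambda_f$.
3. For each $f$, select $\hat\lambda_f\in\hat\Lambda_f$ by $V$-fold cross-validation within batch $2j$, using the loss $h(X)^2-2\ell_f(W,h)$.
4. Replace each $\check f$ by $\hat f_{\hat\lambda_f}$, fitted on all of batch $2j$. If $\hat\Lambda_f$ is empty, keep $\check f$.

Return the final pilots as $\hat\alpha_{-k}$ and $\hat\gamma_{-k}$.

The loss in step 3 is the Riesz loss for $\alpha$ and, up to a term free of $h$, the squared error for $\gamma$. The algorithm takes polynomially many operations. It does not use $C_0$, the profiles or the exponents.

### 5.3 Guarantees

Let $p_f$ be the smallest $p\in\{2,4,8,\dots\}$ with $\delta_f(p)\le\sqrt{p/n}$. Then $p_f=O(n^{1/(2\kappa_f+1)})$, so $p_f\le n$ for large $n$. Within a round, put

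$$r_f=\sqrt{p_f/N},\qquad Q_f=5L^4r_f\big(r_f+\|\check f-f_0\|\big).$$

The *test functions* of the round are the following, for both nuisances $f$:

- $\Pi_{p_f}f_0-\check f$, which has level $p_f$;
- $(\Pi_p-\Pi_{p/2})f_0$, which has level $p$, for each $p\in\mathcal P$ with $p\ge4$.

**Lemma 5.1 (Properties of every candidate).** *Suppose Assumptions 2.1, 2.2 and 3.1 hold and $n$ is large. Fix a round and condition on the earlier ones. With probability $1-O(1/L)$, both candidate sets are nonempty, and the following hold for each $f$ and every $\lambda\in\hat\Lambda_f$, with $u=\hat f_\lambda-f_0$.*

*(i) Risk: $\|u\|^2\le7L^7Q_f$.*

*(ii) Balance: $|\mathbb E_X[\Phi u]|\le2\tau$, and $|\langle u,g\rangle|\le4L^4\sqrt{p/N}\,\|g\|$ for every test function $g$ of level $p$.*

*(iii) Structure: $\hat f_\lambda=\check f+\Phi^\intercal\bar\beta-\chi$, where $\tau|\bar\beta|\le2L^7Q_f$ and $\|\chi\|_1\le4L^7Q_f$.*

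These bounds hold simultaneously for all refitted candidates, so no stability assumption is needed. The guarantee comes from the candidate set. It remains true if step 3 uses any other rule based on the batches seen so far.

**Theorem 5.1 (Risk and bias at the selected tuning).** *Suppose Assumptions 2.1, 2.2 and 3.1 hold, and compute the first steps by Algorithm 1. With probability tending to one, for every fold $k$:*

*(i) for $f\in\{\alpha,\gamma\}$,*

$$\|\hat f_{-k}-f_0\|\le L^{13}\sqrt{p_f/n}=O\big(L^{13}n^{-\kappa_f/(2\kappa_f+1)}\big);$$

*(ii)*

$$|\langle\hat\alpha_{-k}-\alpha_0,\ \hat\gamma_{-k}-\gamma_0\rangle|\le L^{26}(\rho_n+n^{-1}).$$

*Consequently,*

$$\hat\theta_n-\theta_0=\frac1n\sum_{i=1}^n\psi(W_i)+o_p(n^{-1/2})+O_p(L^{26}\rho_n). \tag{10}$$

*These statements are uniform over all laws, functionals and dictionaries that satisfy the assumptions with the same constants and profiles.*

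**Corollary 5.1 (Exact frontier and minimax rate).**

*(i) Under the conditions of Theorem 5.1, if $\bar\kappa>1/2$ and $\sigma>0$, then $\sqrt n(\hat\theta_n-\theta_0)/\hat\sigma\to_d N(0,1)$.*

*(ii) The minimax rate over $\mathcal M(\delta_\alpha,\delta_\gamma)$ is $n^{-1/2}+\rho_n$ up to logarithmic factors, and Algorithm 1 attains it. In particular, if $\delta_f(p)=p^{-\kappa_f}$ and $\bar\kappa<1/2$, no estimator is uniformly $\sqrt n$-consistent.*

*(iii) The minimax rate over $\mathcal M_\omega$ is $n^{-e}$ up to logarithmic factors, where*

$$e=\min\Big\{\frac12,\ \frac{\kappa_\alpha+\kappa_\gamma}{\min\{\omega,\,2\underline\kappa+1\}}\Big\}.$$

*If $\omega\ge2$, Algorithm 1 attains this rate for all exponents.*

Rates here are in probability, as in Theorem 4.1. The upper bounds hold for every functional and dictionary that satisfy the corresponding assumptions.

The lower bounds do not impose a source condition. If one nuisance satisfies such a condition, the frontier disappears altogether. Let $b$ be the sequence of nonconstant dictionary elements, and let $\Sigma=\mathbb E[b(X)b(X)^\intercal]$.

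**Corollary 5.2 (One source condition suffices).** *Suppose Assumptions 2.1, 2.2 and 3.1 hold, $\sigma>0$, and $|b(X)|^2\le B$ almost surely. Suppose that at least one nuisance equals a constant plus $b^\intercal\Sigma^{1/2}h$ for some $h\in\ell^2$. Reserve half of each training sample, with regressors $X_i''$. Put $k_i=b(X_i'')^\intercal b(\cdot)$, with $k_i=0$ once the reserved points are exhausted. Run Algorithm 1 on the other half with the dictionary $1,b_1,k_1,b_2,k_2,\dots$. Then $\sqrt n(\hat\theta_n-\theta_0)/\hat\sigma\to_dN(0,1)$ for all $\kappa_\alpha,\kappa_\gamma>0$.*

*In particular, this holds under the assumptions of Cheng (2026, Lemma 5.3) with both refit stability and condition (1) removed.*

The added functions are Nyström features (Rudi et al., 2015). When both nuisances satisfy the source condition, kernel ridge rates offer another route to inference (Singh, 2024).

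## 6 Conclusion

On an unrestricted dictionary, the difficulty of estimating $\theta_0$ is governed by the same-scale product (7). The ordinary DML estimator attains this rate with separately tuned first steps. Undersmoothing, further sample splitting and higher-order corrections cannot improve its worst-case exponent unless more is assumed, such as slow growth of leverage.

The results are asymptotic. The powers of $\log n$ and the threshold $\tau$ were chosen for short proofs, and we make no claim about finite-sample performance. We do not settle $\sqrt n$-inference exactly on the frontier. For $\omega<2$, Corollary 5.1(iii) takes the better of two estimators, and choosing between them from the data remains open.

## References

Bickel, P. J. and Y. Ritov (2003): "Nonparametric Estimators Which Can Be 'Plugged-In'," *The Annals of Statistics*, 31, 1033–1053.

Bradic, J., V. Chernozhukov, W. K. Newey, and Y. Zhu (2025): "Minimax Semiparametric Learning with Approximate Sparsity," arXiv:1912.12213.

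Cesa-Bianchi, N., A. Conconi, and C. Gentile (2004): "On the Generalization Ability of On-Line Learning Algorithms," *IEEE Transactions on Information Theory*, 50, 2050–2057.

Chen, Y., E. N. Epperly, J. A. Tropp, and R. J. Webber (2022): "Randomly Pivoted Cholesky: Practical Approximation of a Kernel Matrix with Few Entry Evaluations," arXiv:2207.06503.

Cheng, K. Y. (2026): "Cross-Validation for Ridge Regularization in Debiased Machine Learning," working paper, Emory University, version of November 9.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters," *The Econometrics Journal*, 21, C1–C68.

Chernozhukov, V., W. K. Newey, and R. Singh (2022): "Automatic Debiased Machine Learning of Causal and Structural Effects," *Econometrica*, 90, 967–1027.

Forster, J. and M. K. Warmuth (2002): "Relative Expected Instantaneous Loss Bounds," *Journal of Computer and System Sciences*, 64, 76–102.

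Gu, Y. (2026): "Optimal Use of a Black-Box Learner in Semiparametric Estimation," arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): "Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation," arXiv:2606.06368.

Hirshberg, D. A. and S. Wager (2021): "Augmented Minimax Linear Estimation," *The Annals of Statistics*, 49, 3206–3227.

Kakade, S. M., A. T. Kalai, V. Kanade, and O. Shamir (2011): "Efficient Learning of Generalized Linear and Single Index Models with Isotonic Regression," *Advances in Neural Information Processing Systems*, 24.

Liu, L., R. Mukherjee, W. K. Newey, and J. M. Robins (2017): "Semiparametric Efficient Empirical Higher Order Influence Function Estimators," arXiv:1705.07577.

McGrath, S. and R. Mukherjee (2022): "Nuisance Function Tuning and Sample Splitting for Optimally Estimating a Doubly Robust Functional," arXiv:2212.14857.

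Morozov, V. A. (1966): "On the Solution of Functional Equations by the Method of Regularization," *Soviet Mathematics Doklady*, 7, 414–417.

Newey, W. K. (1997): "Convergence Rates and Asymptotic Normality for Series Estimators," *Journal of Econometrics*, 79, 147–168.

Newey, W. K. and J. M. Robins (2018): "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Rudi, A., R. Camoriano, and L. Rosasco (2015): "Less Is More: Nyström Computational Regularization," *Advances in Neural Information Processing Systems*, 28.

Singh, R. (2024): "Kernel Ridge Riesz Representers: Generalization, Mis-specification, and the Counterfactual Effective Dimension," arXiv:2102.11076.

Tan, J. and V. Syrgkanis (2026): "Adaptive Estimation and Inference in Conditional Moment Models via the Discrepancy Principle," arXiv:2603.01337.

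Tropp, J. A. (2012): "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

van der Laan, L., A. Luedtke, and M. Carone (2024): "Doubly Robust Inference via Calibration," arXiv:2411.02771.

Vovk, V. (2007): "Non-Asymptotic Calibration and Resolution," *Theoretical Computer Science*, 387, 77–89.

Wu, Y. and P. Yang (2016): "Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation," *IEEE Transactions on Information Theory*, 62, 3702–3720.

Yang, Y., A. K. Kuchibhotla, and E. Tchetgen Tchetgen (2023): "Forster–Warmuth Counterfactual Regression: A Unified Learning Approach," arXiv:2307.16798.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024): "Causal Inference with High-Dimensional Discrete Covariates," arXiv:2405.00118.

## Appendix A Proofs of the Main Results

**Proof of Lemma 2.1.** Drop the index $k$. A summand of (4) minus $\theta_0+\psi(W)$ equals

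$$\{m(W,u_\gamma)-\alpha_0u_\gamma\}+u_\alpha(Y-\gamma_0)-u_\alpha u_\gamma .$$

Given the training sample, the first two terms have mean zero. Their root mean squares are at most $2C_0\|u_\gamma\|$ and $C_0\|u_\alpha\|$. Conditional Chebyshev makes their fold averages $o_p(n^{-1/2})$.

If $\|u_\alpha u_\gamma\|=o_p(1)$, the same argument applies to $u_\alpha u_\gamma-\langle u_\alpha,u_\gamma\rangle$. In that case the displayed difference also has empirical mean square $o_p(1)$, by conditional Markov. Thus $\hat\sigma$ differs by $o_p(1)$ from the sample standard deviation of the $\psi(W_i)$, which converges to $\sigma$. ■

**Proof of Lemma 3.1.** Add an independent point $X$ to the batch, and write $v=v_p(X)$. Its leverage $v^\intercal(G_p+vv^\intercal)^+v$ equals $H_p(X)/(1+H_p(X))$, read as $1$ when $H_p(X)=\infty$. This is at least $\min\{H_p(X),1\}/2$.

The $N+1$ leverages are exchangeable, and their sum is a rank, hence at most $p+2$. Therefore $N\,\mathbb E\min\{H_p(X),1\}\le2(p+2)\le4p$. Part (i) follows because $|\phi_p|^2+N\mathbf 1_{A_p^c}=N\min\{H_p,1\}$.

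For (ii), let $g=c^\intercal v_p$. On $A_p$, the vector $v_p$ lies in the range of $G_p$, so $g\mathbf 1_{A_p}=\phi_p^\intercal G_p^{1/2}c/\sqrt N$. Take $\beta$ equal to $\sqrt{p/N}\,G_p^{1/2}c$ in block $p$ and zero elsewhere. ■

**Proof of Theorem 4.1.**

*Step 1: the parametric term.* Let $Z=0$, let $D$ be a fair coin, and let $\mathbb E[Y\mid X]=tD$ with $t\in\{0,1/(2\sqrt n)\}$. Both laws belong to all the classes considered, and $\theta_0=t$. The chi-square divergence between the two samples is at most $e^{1/8}-1$, so their total variation distance is below $1/4$. Under one of the two laws, any estimator therefore errs by at least $1/(4\sqrt n)$ with probability at least $3/8$. It remains to treat $\epsilon_n\ge n^{-1/2}$.

*Step 2: a family of laws.* Put $M=1+10L^2$ and $q=1/(3Mn)$. Fix integers $z_0\ge0$ and $1\le s\le n$, and amplitudes $a_\alpha,a_\gamma\in(0,1]$. Each active cell $z\in\{z_0+1,\dots,z_0+s\}$ has a parameter $T_z\in[1,M]$. For $y=\pm1$, set

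$$P(Z=z,D=1,Y=y)=\frac{q(T_z+ya_\gamma)}2,\qquad P(Z=z,D=0,Y=y)=\frac{q(T_z+a_\alpha)}2 .$$

The cell has mass $q(2T_z+a_\alpha)\le1/n$ and propensity in $[1/3,1/2]$. All remaining mass goes to $Z=0$, where $D$ and $Y$ are independent and uniform. On an active cell,

$$\gamma_0(1,z)=\frac{a_\gamma}{T_z},\quad\gamma_0(0,z)=0,\quad\alpha_0(1,z)=2+\frac{a_\alpha}{T_z},\quad\alpha_0(0,z)=-2+\frac{a_\alpha}{T_z+a_\alpha}.$$

Hence $\|\gamma_0\|\le a_\gamma\sqrt{s/n}$ and $\|\alpha_0-(4D-2)\|\le a_\alpha\sqrt{s/n}$. Both nuisances lie in $\Gamma_{p'}$, where $p'=2(z_0+s)+2$. The law thus belongs to $\mathcal M(\delta_\alpha,\delta_\gamma)$ whenever $a_f\sqrt{s/n}\le\delta_f(p')$ for both $f$. Its treatment effect is

$$\theta_0=2sqa_\gamma+qa_\alpha a_\gamma\sum_z T_z^{-1}.$$

*Step 3: two mixtures.* Draw the $T_z$ independently from $\nu_0$, or independently from $\nu_1$, where these are the measures of Lemma B.1.

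Generate each observation by first drawing a latent label. Each active $z$ is drawn with probability $1/n$, and the label is $0$ otherwise. An observation with active label $z$ falls in cell $z$ with probability $nq(2T_z+a_\alpha)$, and in cell $0$ otherwise. Its conditional probability mass function is affine in $T_z$.

Given the labels, the mixture likelihood factors over $z$. The factor for $z$ is the prior mean of a polynomial in $T_z$ whose degree is at most the number of occurrences of $z$. The two conditional mixtures therefore coincide unless some active label occurs more than $L$ times. Their total variation distance is at most

$$s\binom n{L+1}n^{-L-1}\le\frac{2^L}{(L+1)!}=o(1).$$

Let $\Delta=sqa_\alpha a_\gamma$. The two prior means of $\theta_0$ differ by at least $\Delta/4$. Under either prior, Chebyshev's inequality puts $\theta_0$ within $\Delta/16$ of its mean, except with probability at most $64/s$. Consider the test that picks the prior mean closer to $\tilde\theta$. Its average error probability is at least $1/2-o(1)$, so

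$$\sup_PP\big(|\tilde\theta-\theta_0|\ge\Delta/16\big)\ge\tfrac12-o(1)-64/s .$$

*Step 4: part (i).* Let $p$ attain the maximum in (7). Then $p\ge n\rho_n\ge\sqrt n$. Take $z_0=0$, $s=\lfloor p/2\rfloor-1$ and $a_f=\min\{1,\sqrt{n/p}\,\delta_f(p)\}$. Since $p'\le p$, the laws are in the class. For large $n$ we have $s\ge p/4$, so $s\to\infty$ and $\Delta\ge\rho_n/(12M)$.

*Step 5: part (ii).* Let $\omega'=\min\{\omega,2\underline\kappa+1\}$. Take $z_0=\lceil q^{-1/\omega'}\rceil$, $s=\lceil n^{1/\omega'}\rceil$ and $a_f=\sqrt{n/s}\,(p')^{-\kappa_f}$. Then $n^{1/\omega'}\le p'\lesssim L^2n^{1/\omega'}$. Also $a_f\le1$, because $\omega'\le2\kappa_f+1$.

For $p\le2z_0+2$, the elements of $\Gamma_p$ are almost surely functions of $D$, so $\xi_p^2\le3$. Every atom of $X$ has mass at least $q$, so for larger $p$ we have $\xi_p^2\le1/q\le p^\omega$. The laws are therefore in $\mathcal M_\omega$. Finally, $\Delta=(p')^{-\kappa_\alpha-\kappa_\gamma}/(3M)\gtrsim\epsilon_n$. ■

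**Proof of Proposition 4.1.** Fix a fold. Write $p=p_n$ and $\xi=\xi_p$, and in this proof let $b=(b_1,\dots,b_p)^\intercal$. Split the training sample into $2L+1$ batches of common size $N\asymp n/L$, so that $\xi^2/N\lesssim L^{-3}$. Let $\hat\Sigma$ be the average of $bb^\intercal$ over the first batch. Give each nuisance $L$ of the other batches, with empirical means $\mathbb P_{f,0},\dots,\mathbb P_{f,L-1}$. Set $c_0=0$ and

$$c_{t+1}=c_t+\hat\Sigma^+\,\mathbb P_{f,t}\big[\ell_f(W,b)-bb^\intercal c_t\big],\qquad \hat f_{-k}=b^\intercal c_L . \tag{A.1}$$

When $\hat\Sigma$ has rank $d=\dim\Gamma_p$, the fitted function does not depend on the spanning set used for $\Gamma_p$. For the analysis, take $b$ to be an orthonormal basis. Then $|b|^2\le\xi^2$ and $d\le\xi^2$. By Lemma B.3, $\|\hat\Sigma-I\|_{\rm op}\le1/4$ with probability tending to one. Condition on such a first batch, so that $\|I-\hat\Sigma^{-1}\|_{\rm op}\le1/3$ and $\|\hat\Sigma^{-1}\|^2_{\rm op}\le2$.

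Let $e_t=c_t-\mathbb E[bf_0]$ and $f_\perp=f_0-\Pi_pf_0$. Then

$$e_{t+1}=(I-\hat\Sigma^{-1})e_t+\hat\Sigma^{-1}\zeta_t,$$

where $\zeta_t$ is the centered batch mean of $\{\ell_f(W,b)-f_0b\}+f_\perp b-(b^\intercal e_t)b$. Given the past, $\zeta_t$ has mean zero and covariance at most

$$\frac3N\Big\{4C_0^2I+\mathbb E_X\big[(f_\perp^2+(b^\intercal e_t)^2)\,bb^\intercal\big]\Big\}.$$

By induction, $\mathbb E[e_te_t^\intercal]\preceq a_tI+B_t$ with $B_t\succeq0$. Here $a_0=0$, $\operatorname{tr}B_0\le C_0^2$, and

$$a_{t+1}=\frac{a_t}9+\frac6N(4C_0^2+\xi^2a_t),\qquad \operatorname{tr}B_{t+1}\le\frac{\operatorname{tr}B_t}9+\frac{6\xi^2}N\big(\delta_f(p)^2+\operatorname{tr}B_t\big).$$

For large $n$ we have $1/9+6\xi^2/N\le1/2$. Writing $a=a_L$ and $B_f=B_L$, we obtain $a\lesssim1/N$ and $\operatorname{tr}B_f\lesssim\delta_f(p)^2+1/n$.

Put $\Delta=\prod_f(\delta_f(p)+n^{-1/2})=\delta_\alpha(p)\delta_\gamma(p)+o(n^{-1/2})$. The final coefficient errors $e_\alpha$ and $e_\gamma$ are independent, so

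$$\mathbb E(e_\alpha^\intercal e_\gamma)^2\le da^2+a(\operatorname{tr}B_\alpha+\operatorname{tr}B_\gamma)+\operatorname{tr}B_\alpha\operatorname{tr}B_\gamma=o(1/n)+O(\Delta^2).$$

Hence $\langle u_\alpha,u_\gamma\rangle=e_\alpha^\intercal e_\gamma+\langle\alpha_\perp,\gamma_\perp\rangle=o_p(n^{-1/2})+O_p(\Delta)$.

It remains to compare the fold average of $u_\alpha u_\gamma$ with its integral. Pointwise, $\mathbb E[u_f(x)^2]\le\varepsilon^2+w_f(x)^2$, where $\varepsilon^2=2a\xi^2=o(1)$ and $w_f^2=2(b^\intercal B_fb+f_\perp^2)$. Since $\|w_f\|^2\lesssim\delta_f(p)^2+1/n$, both first steps are consistent. Let $H=\{x:\min_fw_f(x)>1\}$.

- On $H$, we have $\mathbb E|u_\alpha u_\gamma|(x)\le2w_\alpha(x)w_\gamma(x)$. The fold average and the integral of $u_\alpha u_\gamma\mathbf 1_H$ are thus both $O_p(\Delta)$.
- Off $H$, independence gives $\mathbb E[u_\alpha^2u_\gamma^2](x)\le2(\varepsilon^2+w_\alpha^2+w_\gamma^2)(x)$, whose integral is $o(1)$. The centered fold average of $u_\alpha u_\gamma\mathbf 1_{H^c}$ is thus $o_p(n^{-1/2})$.

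The first part of Lemma 2.1 completes the proof. All bounds depend only on the constants and profiles in the assumptions. ■

**Proof of Lemma 5.1.** Take $n$ large enough that $L\ge C_0+1$, $N\ge n/L$ and $p_f\le n$.

*Step 1: the first batch.* There are at most $2L$ test functions, and they are fixed given the pilots. By Lemma 3.1(i) and Markov's inequality, with probability at least $1-6/L$,

$$\sum_{p\in\mathcal P}\frac{\mathbb E_X|\phi_p|^2+NP_X(A_p^c)}p\le L^2,\qquad \|g\|_N\le L\|g\|\ \text{ for all test functions }g. \tag{A.2}$$

Condition on such a batch. Then $\mathbb E_X|\Phi|^2\le L^2$ and $P_X(A_p^c)\le L^2p/N$.

Fix $f$ and write $Q=Q_f$. Let $g^*$ equal $\Pi_{p_f}f_0$ on $A_{p_f}$ and $\check f$ elsewhere. By Lemma 3.1(ii), $g^*=\check f+\Phi^\intercal\beta^*$. Since $\delta_f(p_f)\le r_f$ and $|\check f-f_0|\le2L$,

$$|\beta^*|\le\sqrt{p_f}\,L\big(r_f+\|\check f-f_0\|\big)\le\sqrt N\,Q,\qquad \|g^*-f_0\|^2\le r_f^2+4L^4r_f^2\le Q . \tag{A.3}$$

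*Step 2: one update.* Fix $\lambda$ and put $\eta=1/(N\lambda)$. Given the first $t-1$ observations of the second batch, $z_t$ has mean $\mu_t=\mathbb E_X[\Phi(f_0-f_t)]$. By (3), its conditional second moment is at most $(C_0+L)^2\,\mathbb E_X|\Phi|^2\le4L^4$.

Wherever clipping is active, $f_t-f_0$ has the sign of $g_t-f_t$ and modulus at least one. Therefore

$$\begin{aligned}2\mu_t^\intercal(\beta^*-\beta_t)&=2\langle f_t-f_0,g_t-f_t\rangle+2\|f_t-f_0\|^2-2\langle f_t-f_0,g^*-f_0\rangle\\&\ge2\|g_t-f_t\|_1+\|f_t-f_0\|^2-Q .\end{aligned} \tag{A.4}$$

*Step 3: an admissible penalty.* For large $n$ we have $1/N\le Q\le n$. Hence $\Lambda$ contains some $\lambda^*\in(1/(2NQ),\,1/(NQ)]$. Run (6) with $\lambda=\lambda^*$ and let $U_t=\lambda^2|\beta_t-\beta^*|^2$.

By (A.4), the conditional mean of $U_{t+1}-U_t$ is at most $\kappa_*:=\lambda^2(\eta Q+4\eta^2L^4)$. So $U_t+(N+1-t)\kappa_*$ is a nonnegative supermartingale. By (A.3), its initial value is

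$$\lambda^2|\beta^*|^2+\lambda Q+4L^4/N\le6L^4/N .$$

The maximal inequality gives $\max_tU_t\le\tau^2/4$, except with probability at most $24/L^2$. Also $\lambda^*|\beta^*|\le N^{-1/2}\le\tau/2$. On this event $\lambda^*$ is admissible, so $\hat\Lambda_f$ is nonempty. By (9),

$$\eta\le2LQ\qquad\text{for all }\lambda\in\hat\Lambda_f. \tag{A.5}$$

*Step 4: deviations on the whole grid.* For fixed $\lambda\in\Lambda$, consider the inequalities

$$\Big|\frac1N\sum_t(z_t-\mu_t)\Big|\le\tau,\qquad\frac1N\sum_t|z_t|^2\le L^6,$$

$$\Big|\frac1N\sum_t(z_t-\mu_t)^\intercal\beta_t\,\mathbf 1\{\lambda|\beta_t|\le\tau\}\Big|\le\frac{\tau^2}\lambda=L^6\eta .$$

The first and third averages are martingale sums, with second moments at most $4L^4/N$ and $4L^4\tau^2/(N\lambda^2)$. By Markov's inequality, each of the three inequalities fails with probability at most $4/L^2$. Since $|\Lambda|=2L+1$, they hold for all $\lambda\in\Lambda$ and both nuisances with probability $1-O(1/L)$.

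Work on this event and that of Step 3, and fix $\lambda\in\hat\Lambda_f$. By admissibility, all the indicators above equal one.

*Step 5: balance.* Let $\bar\mu=N^{-1}\sum_t\mu_t=-\mathbb E_X[\Phi u]$. Since $N^{-1}\sum_tz_t=\lambda\beta_{N+1}$, we have $|\bar\mu|\le2\tau$.

Split a test function $g$ of level $p$ over $A_p$ and its complement. Lemma 3.1(ii), (A.2) and $|u|\le2L$ give

$$|\langle u,g\rangle|\le2\tau\sqrt p\,L\|g\|+2L\,P_X(A_p^c)^{1/2}\|g\|\le4L^4\sqrt{p/N}\,\|g\| .$$

This proves (ii).

*Step 6: risk and structure.* Expanding the recursion gives

$$0\le|\beta_{N+1}|^2=2\eta\sum_tz_t^\intercal\beta_t+\eta^2\sum_t|z_t|^2 .$$

With Step 4, this yields $-2N^{-1}\sum_t\mu_t^\intercal\beta_t\le3L^6\eta$. Also $2\bar\mu^\intercal\beta^*\le4\tau\sqrt NQ=4L^3Q$.

Let $\bar\beta=N^{-1}\sum_{t\le N}\beta_t$ and $\chi=N^{-1}\sum_{t\le N}(g_t-f_t)$, so that $\hat f_\lambda=\check f+\Phi^\intercal\bar\beta-\chi$. Average (A.4) over $t$, and use convexity and (A.5):

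$$\|u\|^2+2\|\chi\|_1\le Q+4L^3Q+6L^7Q\le7L^7Q .$$

Finally, $\tau|\bar\beta|\le\tau^2/\lambda=L^6\eta\le2L^7Q$. This proves (i) and (iii). ■

**Proof of Theorem 5.1.** The conclusions of Lemma 5.1 hold in all rounds of all folds with probability $1-O(KJ/L)\to1$. Work on this event and fix a fold.

*Proof of (i).* Let $\varepsilon_j$ be the $L^2$ error for nuisance $f$ after $j$ rounds. For large $n$, Lemma 5.1(i) gives

$$\varepsilon_j^2\le35L^{11}r_f(r_f+\varepsilon_{j-1})\le L^{12}r_f\max\{r_f,\varepsilon_{j-1}\}.$$

Thus $x_j=\max\{1,\varepsilon_j/(L^{12}r_f)\}$ satisfies $x_j\le\sqrt{x_{j-1}}$. Since $x_0\le\sqrt n$ and $2^J\ge L$, we get $x_J\le x_{J-1}\le n^{1/L}\le2$. Therefore

$$\max\{\varepsilon_{J-1},\varepsilon_J\}\le2L^{12}r_f,\qquad\text{and}\qquad Q_f\le15L^{16}r_f^2\ \text{ in the last round}. \tag{A.6}$$

Part (i) follows from $r_f^2\le Lp_f/n$.

*Proof of (ii).* The construction treats the nuisances symmetrically, so assume $p_\gamma\le p_\alpha$. Apply Lemma 5.1(iii) to $\gamma$ in the last round:

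$$\begin{aligned}u_\gamma={}&\Phi^\intercal\bar\beta-\chi+(\check\gamma-\Pi_{p_\gamma}\gamma_0)\\&-\sum_{p\in\mathcal P:\ p_\gamma\le p<p_\alpha}(\Pi_{2p}-\Pi_p)\gamma_0-(\gamma_0-\Pi_{p_\alpha}\gamma_0).\end{aligned}$$

Pair each term with $u_\alpha$. Lemma 5.1(ii) for $\alpha$, the bound $|u_\alpha|\le2L$ and (A.6) give

$$\begin{aligned}|\langle u_\alpha,\Phi^\intercal\bar\beta\rangle|&\le2\tau|\bar\beta|\le4L^7Q_\gamma,\\ |\langle u_\alpha,\chi\rangle|&\le2L\|\chi\|_1\le8L^8Q_\gamma,\\ |\langle u_\alpha,\check\gamma-\Pi_{p_\gamma}\gamma_0\rangle|&\le12L^{16}r_\gamma^2,\\ |\langle u_\alpha,(\Pi_{2p}-\Pi_p)\gamma_0\rangle|&\le4L^4\sqrt{2p/N}\,\delta_\gamma(p),\\ |\langle u_\alpha,\gamma_0-\Pi_{p_\alpha}\gamma_0\rangle|&\le2L^{12}r_\alpha\,\delta_\gamma(p_\alpha).\end{aligned}$$

The sum has at most $L$ terms, and $N\ge n/L$. Hence

$$|\langle u_\alpha,u_\gamma\rangle|\lesssim L^{25}\Big\{\frac{p_\gamma}n+\max_{p\in\mathcal P:\ p_\gamma\le p\le p_\alpha}\sqrt{p/n}\;\delta_\gamma(p)\Big\}.$$

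We compare the terms in braces with (7).

- If $p_\gamma>2$, both profiles exceed $\sqrt{p/n}$ at $p=p_\gamma/2$, so $p_\gamma/n\le2\rho_n$. Otherwise $p_\gamma/n=2/n$.
- For $p\in\mathcal P$ with $p_\gamma\le p<p_\alpha$, we have $\delta_\gamma(p)\le\sqrt{p/n}<\delta_\alpha(p)$. The corresponding term is at most $\rho_n$.
- If $p_\alpha>p_\gamma$, the term at $p_\alpha$ is at most $\sqrt2$ times the term at $p_\alpha/2$. Otherwise it is at most $p_\gamma/n$.

This proves (ii) for large $n$.

By (i), both errors tend to zero at a polynomial rate, and so does $\|u_\alpha u_\gamma\|\le2L\|u_\gamma\|$. Lemma 2.1 now gives (10). Every bound depends only on $K$, $C_0$, the exponents and the profiles, which gives uniformity. ■

**Proof of Corollary 5.1.** If $\bar\kappa>1/2$, then (8) gives $L^{26}\rho_n=o(n^{-1/2})$. Part (i) follows from (10), the central limit theorem and the consistency of $\hat\sigma$ in Lemma 2.1. Since $\mathbb E[\psi^2]$ is bounded in terms of $C_0$, part (ii) follows from (10), Theorem 4.1(i) and (8).

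For (iii), Algorithm 1 attains the exponent $\min\{1/2,(\kappa_\alpha+\kappa_\gamma)/(2\underline\kappa+1)\}$ by (8). Proposition 4.1 attains $\min\{1/2,(\kappa_\alpha+\kappa_\gamma)/\omega\}$. The larger of the two is $e$, and Theorem 4.1(ii) matches it. Now let $\omega\ge2$. Either $\bar\kappa\ge1/2$, and the first exponent is $1/2$, or $2\underline\kappa+1<2\le\omega$. In both cases the first exponent equals $e$. ■

**Proof of Corollary 5.2.** Let $d_p$ be the error in approximating the nuisance that satisfies the source condition by the first $p$ elements of the enlarged dictionary. The number of reserved points is proportional to $n$, and $p\le2n$ on $\mathcal P$. Lemma B.2 therefore gives $\mathbb E[d_p^2]\lesssim p^{-2}$ on $\mathcal P$, and so $\mathbb E\sum_{p\in\mathcal P}p^{3/2}d_p^2=O(1)$.

For each $\varepsilon>0$ there is thus a constant $C_\varepsilon$ such that, with probability at least $1-\varepsilon$, we have $d_p\le C_\varepsilon p^{-3/4}$ on $\mathcal P$ in every fold. The other nuisance keeps its positive exponent. The proofs of Theorem 5.1(i) and (ii) use approximation errors only on $\mathcal P$, and $N\ge n/L$ still holds. They apply in each fold conditionally on the reserved points, with $\bar\kappa\ge3/4$. As $\varepsilon$ is arbitrary, Lemma 2.1 and the central limit theorem give the conclusion.

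For the last assertion, we derive the source representation from Cheng's Assumptions 3.3 and 5.2. They give $|b(X)|^2\le B$. They also give slope coefficients for the projection on the first $p$ elements of the form $\beta^{(p)}=(\Sigma^{(p)})^{s}h^{(p)}$, with $s\ge1/2$ and $\sup_p|h^{(p)}|<\infty$.

Since $\|\Sigma^{(p)}\|_{\rm op}\le B$, the $\beta^{(p)}$ are bounded in $\ell^2$. Moreover $|c^\intercal\beta^{(p)}|\le C|\Sigma^{1/2}c|$ for all $c$ supported on the first $p$ coordinates. A weak subsequential limit $\beta$ satisfies this inequality for all $c\in\ell^2$. By the Riesz representation theorem, $\beta=\Sigma^{1/2}h$ for some $h\in\ell^2$. The projections converge to $f_0$, so $f_0$ equals a constant plus $b^\intercal\beta$. ■

## Appendix B Supporting Results

**Lemma B.1 (Moment-matched priors).** *Let $M=1+10L^2$. There are probability measures $\nu_0,\nu_1$ on $[1,M]$ with the same first $L$ moments and with $\int t^{-1}d\nu_1-\int t^{-1}d\nu_0\ge1/4$.*

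**Proof.** Suppose a polynomial $R$ of degree at most $L$ is uniformly within $1/8$ of $1/t$ on $[1,M]$. Markov's inequality for polynomials states that $\sup|R'|\le2L^2\sup|R|/(M-1)$, which here is at most $9/40$. This contradicts $R(1)-R(2)\ge1/4$.

The uniform distance from $1/t$ to these polynomials is therefore at least $1/8$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm one annihilates the polynomials and integrates $1/t$ to at least $1/8$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\nu_1$ and $\nu_0$. ■

**Lemma B.2 (Approximation by kernel sections).** *Suppose $|b(X)|^2\le B$ and $h\in\ell^2$. The expected squared $L^2$ distance from $b^\intercal\Sigma^{1/2}h$ to the span of $k_1,\dots,k_{2i}$, built from i.i.d. points, is at most $B^2|h|^2/(i+1)^2$.*

**Proof.** The recursion below follows the analysis of randomly pivoted Cholesky in Chen et al. (2022). Let $P_j$ project $\ell^2$ onto the orthogonal complement of $b(X_1''),\dots,b(X_j'')$, and put $R_j=\Sigma^{1/2}P_j\Sigma^{1/2}$. The function $b^\intercal(I-P_j)\Sigma^{1/2}h$ lies in the span of $k_1,\dots,k_j$, and its $L^2$ error is $|R_jh|$.

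With $x=b(X_{j+1}'')$, we have $P_{j+1}\preceq P_j-P_jxx^\intercal P_j/B$. Taking expectations gives

$$\mathbb ER_{j+1}\preceq\mathbb ER_j-\mathbb E[R_j^2]/B\preceq\mathbb ER_j-(\mathbb ER_j)^2/B .$$

Since $t-t^2/B\le t/(1+t/B)$ for $t\ge0$, and $\|R_0\|_{\rm op}\le B$, induction gives $\|\mathbb ER_j\|_{\rm op}\le B/(j+1)$. Summing the first inequality over $j=i,\dots,2i$ yields

$$\sum_{j=i}^{2i}\mathbb E|R_jh|^2\le\frac{B^2|h|^2}{i+1}.$$

The squared distance in the statement is at most $|R_jh|^2$ for each of these $i+1$ values of $j$. ■

**Lemma B.3 (Matrix Chernoff bound; a special case of Tropp, 2012, Theorem 1.1).** *Let $x_1,\dots,x_N\in\mathbb R^d$ be i.i.d., with $\mathbb E[x_ix_i^\intercal]=I$ and $|x_i|^2\le\xi^2$ almost surely. Then*

$$P\Big(\Big\|\frac1N\sum_{i=1}^Nx_ix_i^\intercal-I\Big\|_{\rm op}>\frac14\Big)\le2d\exp\Big(-\frac N{48\xi^2}\Big).$$
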